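# Short Proofs for the Global Approximation of Nonlinear ℓ₁-Regularized Solution Paths

Claude

*Autonomous unpublished manuscript*

Yuan and Zou (2009) showed that a uniform approximation of the loss function yields an approximation of the ℓ₁-regularized solution path, with squared error controlled by the error in the loss. We prove this theorem in a few lines. The error bound comes from one second difference, from which the penalty drops out, so no optimality conditions, active sets, or signs are needed. Examples show how the original statement must be read in order to be true. We also give a short, self-contained proof of the companion result that a Lars-type algorithm computes the approximate path. A single argument handles entering variables, leaving variables, and knot crossings.

KEY WORDS: Convexity; ℓ₁-regularization; LARS; Quadratic spline; Solution path.

## 1. INTRODUCTION

Given data $(\mathbf{x}_i,y_i)$, $i=1,\dots,n$, with $\mathbf{x}_i\in\mathbb{R}^p$, write $\theta=(\beta_0,\beta)$ and $\eta_i=\beta_0+\mathbf{x}_i'\beta$. The ℓ₁-regularized estimate minimizes

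$$F(\theta)=L_n(\theta)+\lambda\|\beta\|_{\ell_1},\qquad L_n(\theta)=\frac1n\sum_{i=1}^nL(y_i,\eta_i). \tag{1}$$

The estimate is piecewise linear in $\lambda$ for squared error loss (Osborne, Presnell, and Turlach 2000; Efron et al. 2004) and for piecewise quadratic losses (Rosset and Zhu 2007). For other losses, Yuan and Zou (2009), hereafter YZ, replace $L$ by a quadratic spline. Their main theorem, Theorem 1, says that the resulting estimate converges to the original one and bounds the error. Their Theorems 2 and 3 say that the spline path is piecewise linear and that their algorithm computes it.

YZ prove the main theorem by extracting subsequences, splitting the coordinates into active and inactive ones, applying the Karush–Kuhn–Tucker (KKT) conditions to each group, and showing that the signs stabilize. General perturbation theory reduces such bounds to quadratic growth of $F$ at its minimizer (Attouch and Wets 1993; Bonnans and Shapiro 2000). That growth must still be verified, which is usually done through a first-order optimality condition for the nonsmooth function $F$.

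We instead evaluate $F$ at the midpoint of the two estimates. The ingredients are classical. Our convergence step is the convexity argument of Hjort and Pollard (1993, lemma 2), applied to the limit rather than to the approximations. Discarding a convex term at a midpoint is a device used by Bousquet and Elisseeff (2002) in stability analysis. What we add is the observation that these two steps give the whole theorem, with one Taylor expansion of the loss as the only calculus.

For the algorithm, the difficulty is to show that the path leaves each breakpoint in the right direction. YZ treat knot crossings by a computation and refer to Efron et al. (2004) for changes of the active set. For the Lasso, Tibshirani (2013) works from explicit matrix formulas. Bringmann et al. (2018) characterize the possible directions by a nonnegative least squares problem and then eliminate candidates in three cases. Our argument is that the new configuration cannot be optimal above the breakpoint, so an affine slack must be positive below it. This is in the spirit of piecewise linear continuation (Katzenelson 1965; Murty 1988, chap. 5), but we do not know of its use for Lars-type algorithms.

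Section 2 states the three theorems and gives the examples. Section 3 treats other penalties, and Section 4 concludes. All proofs are in the Appendix.

## 2. GLOBAL APPROXIMATION OF THE ℓ₁ PATH

### 2.1 Approximation Error

Let $\tilde L_n^{[k]}=L_n+e_k$, $k\ge1$, be approximations of $L_n$ such that

$$\delta_k=\sup_\theta|e_k(\theta)|\to0. \tag{2}$$

They need not be splines, convex, or continuous. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Theorem 1.** *Fix $\lambda\ge0$ and let $L_n$ be convex. Suppose that $F$ has a unique minimizer $\hat\theta$, and let $\theta_k$ be any minimizer of $F+e_k$. Then $\theta_k\to\hat\theta$.*

*Suppose further that $L_n$ is twice differentiable at $\hat\theta$, with Hessian $H$ whose smallest eigenvalue is $\mu>0$. Then for every $\epsilon>0$ there is a $k_0$ such that, for $k\ge k_0$,*

$$\|\theta_k-\hat\theta\|^2\le(4/\mu+\epsilon)\,\bigl[e_k(\hat\theta)-e_k(\theta_k)\bigr]. \tag{3}$$

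Let $C=8/\mu+2\epsilon$, and let $\eta$ be whichever of the two fits $\hat\theta$ and $\theta_k$ gives the larger $|e_k|$. Then (3) gives the bound (15) of YZ,

$$\|\theta_k-\hat\theta\|^2\le C\,\bigl|\tilde L_n^{[k]}(\eta)-L_n(\eta)\bigr|\le C\delta_k. \tag{4}$$

Here the constant is explicit, the intercept is included, and $\theta_k$ need not be unique.

Theorem 1 makes three points of the original statement precise.

1. YZ ask that $L_n$ be "strictly convex" near $\hat\theta$, which their proof takes to mean that the Hessian is positive definite there. We need this only at $\hat\theta$.
2. Their statement does not specify the point $\eta$ in the bound.
3. Convexity of the loss belongs to their setting but is not repeated in their statement.

Section 2.3 shows that each point matters.

### 2.2 Quadratic Spline Loss and the Generalized Lasso Algorithm

Now let each $\tilde L(y_i,\cdot)$ be a continuously differentiable quadratic spline with knots $-\infty=\kappa_{i0}<\kappa_{i1}<\dots<\kappa_{i,M+1}=\infty$. Between $\kappa_{is}$ and $\kappa_{i,s+1}$ it equals $a_{is}\eta^2+b_{is}\eta$ plus a constant, where $a_{is}\ge0$. We minimize the convex function $\tilde L_n+\lambda\|\beta\|_{\ell_1}$.

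A *state* $\sigma$ assigns a segment $s_i$ to each observation and a sign $z_j\in\{-1,0,1\}$ to each variable. With $x_{i0}=1$, it defines the affine functions

$$c_j(\theta)=-\frac1n\sum_{i=1}^nx_{ij}\,(2a_{is_i}\eta_i+b_{is_i}),\qquad j=0,\dots,p.$$

These equal $-\partial\tilde L_n/\partial\beta_j$ when each $\eta_i$ lies in its assigned segment. The KKT conditions therefore say that $\theta$ is a minimizer at $\lambda$ if and only if, for some state,

$$c_0=0;\qquad c_j=\lambda z_j\ \ (z_j\ne0);\qquad \beta_j=0\ \ (z_j=0), \tag{5}$$

$$\kappa_{is_i}\le\eta_i\le\kappa_{i,s_i+1};\qquad z_j\beta_j\ge0\ \ (z_j\neq0);\qquad -\lambda\le c_j\le\lambda\ \ (z_j=0). \tag{6}$$

**Theorem 2.** *On any interval of $\lambda$ on which there is a unique minimizer, the solution path is continuous and piecewise linear.*

In this notation the algorithm of YZ reads as follows.

**Algorithm (Generalized Lasso).**

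*Step 1.* Start at large $\lambda$, with $z=0$ and with the segments containing the intercept-only fit. As in YZ, that fit is assumed not to lie on a knot.

*Step 2.* In the current state $\sigma$, let $\theta_\sigma(\lambda)$ solve the square linear system (5). Decrease $\lambda$ to the next value at which an inequality in (6) is tight at $\theta_\sigma(\lambda)$. Stop if $\lambda$ reaches 0.

*Step 3.* Update the state as follows and return to Step 2.

- (a) If $z_j=0$ and $c_j=\pm\lambda$, set $z_j=\pm1$.
- (b) If $\eta_i$ is at a knot, change $s_i$ to the segment on the other side of that knot.
- (c) If $z_j\neq0$ and $\beta_j=0$, set $z_j=0$.

To match this with their description, take weights $w_i=a_{is_i}$ and pseudoresponses $y_i^*=-b_{is_i}/(2w_i)$, so that $c_j=(2/n)\sum_iw_ix_{ij}(y_i^*-\eta_i)$. YZ move by $\alpha$ times the weighted least squares fit of the residual on the intercept and the active variables. This multiplies $c_0$ and each active $c_j$ by $1-\alpha$, so it traces $\theta_\sigma((1-\alpha)\lambda)$. Their least squares fit is well defined exactly when (5) is nonsingular. The form (5) also makes sense when some weights vanish.

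The *one-at-a-time condition* is that only one inequality in (6) is tight whenever Step 3 is reached.

**Theorem 3.** *Suppose that the one-at-a-time condition holds and that the systems (5) met by the algorithm are nonsingular. Then the algorithm stops after finitely many steps and produces a minimizer for every $\lambda\ge0$. The nonsingularity assumption is automatic if the minimizer is unique for every $\lambda>0$.*

### 2.3 Example: The Limits of Theorem 1

Take $n=2$, $p=1$, $\lambda=0$, $x_1=y_1=1$, $x_2=y_2=-1$, and $L(y,\eta)=\phi(y\eta)$. Then

$$L_n(\theta)=\tfrac12\bigl[\phi(\beta+\beta_0)+\phi(\beta-\beta_0)\bigr].$$

If $\phi$ has the unique minimizer $u$, then $L_n$ has the unique minimizer $(0,u)$. For $q\in\{2,4\}$ and $t=1/k$, let

$$\phi(u)=u^q,\qquad\tilde\phi_k(u)=\max\{u^q,\ t^{q-1}(2t-u)\}.$$

The convex function $\tilde\phi_k$ is minimized only at $t$. Because $t^{q-1}|u|\le\max\{t^q,u^q\}$, we have $0\le\tilde\phi_k-\phi\le3t^q$. Hence $\|\theta_k-\hat\theta\|^2=t^2$ and $\delta_k\le3t^q$. This has three consequences.

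- With $q=2$, the order of the bound (4) is attained.
- With $q=4$, $L_n$ is strictly convex in the textbook sense, but (4) fails for every $C$ and every choice of $\eta$. Strict convexity alone therefore cannot replace the Hessian condition.
- With $q=2$, subtracting $2t^2$ from $\tilde\phi_k$ makes $e_k(\hat\theta)=0$ without moving $\theta_k$. Thus one cannot always take $\eta=\hat\theta$, as YZ do in their (A.8) and Corollary 1. The term $-e_k(\theta_k)$ is missing there.

Finally, convexity cannot simply be omitted. The functions $\min\{1,(u-k)^2\}\,(u^2+1/k)/(1+u^4)$ converge uniformly to $u^2/(1+u^4)$, yet they give $\theta_k=(0,k)$ while $\hat\theta=(0,0)$.

## 3. OTHER CONVEX PENALTIES

The proof of Theorem 1 uses only that the penalty is finite and convex. It therefore applies unchanged to the generalized elastic net penalty $\lambda_1\|\beta\|_{\ell_1}+\lambda_2\beta'\Omega\beta$, with $\Omega$ positive semidefinite. This includes support vector pursuit, where $\Omega$ is the Gram matrix, and gives Corollary 1 of YZ with the corrected right side.

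One may also absorb $\lambda_2\beta'\Omega\beta$ into the loss, which leaves $e_k$ unchanged. Then (3) requires only that $H+2\lambda_2\,\mathrm{diag}(0,\Omega)$ be positive definite, with $\mu$ its smallest eigenvalue. This can hold when $p>n$.

## 4. DISCUSSIONS

The approximation theorem does not depend on sparsity or on the form of the ℓ₁ norm. That form matters only for computation, where it makes the optimality conditions affine within each state. Like the original, Theorem 3 excludes simultaneous events. The standard algorithm can fail when they occur, and Bringmann et al. (2018) give a modification for the Lasso that handles them.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

Because $\theta_k$ minimizes $F+e_k$,

$$F(\theta_k)-F(\hat\theta)\le e_k(\hat\theta)-e_k(\theta_k)=:d_k\to0.$$

On any sphere centered at $\hat\theta$, the continuous function $F-F(\hat\theta)$ has a positive minimum, and by convexity it is at least that large outside the sphere. So $\theta_k$ eventually lies inside, and $\theta_k\to\hat\theta$.

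Let $h_k=\theta_k-\hat\theta$ and $m_k=\hat\theta+h_k/2$. Using in turn $F(m_k)\ge F(\hat\theta)$, convexity of the penalty, and Taylor's formula at $\hat\theta$, we get

$$\begin{aligned}
d_k&\ge F(\theta_k)-2F(m_k)+F(\hat\theta)\\
&\ge L_n(\theta_k)-2L_n(m_k)+L_n(\hat\theta)\\
&=\tfrac14h_k'Hh_k+o(\|h_k\|^2).
\end{aligned}$$

Since $h_k'Hh_k\ge\mu\|h_k\|^2$, this gives (3). ∎

*Remark.* The subsequence argument of YZ tacitly assumes that the $\theta_k$ lie in a compact set $K$. Under that assumption, continuity of $L_n$ can replace convexity. In place of the sphere, use $K$ with an open ball around $\hat\theta$ removed.

### A.2 Proof of Theorem 2

We adapt the argument of Mairal and Yu (2012, lemma 2). For each state, the pairs $(\lambda,\theta)$ satisfying (5) and (6) form a closed convex set. Over the given interval, the graph of the path is the union of these finitely many sets. A convex subset of the graph is the graph of an affine function on a subinterval. The path is therefore affine on each of finitely many relatively closed subintervals, and these cover the interval. ∎

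### A.3 Proof of Theorem 3

Call $\sigma$ *valid* at $\lambda$ if $\theta_\sigma(\lambda)$ satisfies (6), and *strictly valid* if all of the inequalities are strict. A valid state gives a minimizer.

*If $\sigma$ is strictly valid at $\lambda>0$, then no other state is valid at $\lambda$.* Indeed, any minimizer near $\theta_\sigma(\lambda)$ satisfies the same strict inequalities. By the KKT conditions it solves the same nonsingular system (5), so it equals $\theta_\sigma(\lambda)$. The set of minimizers is convex, so it consists of this point alone. At this point the strict inequalities determine every $s_i$ and $z_j$.

The initial state is strictly valid for large $\lambda$. Suppose that $\sigma$ is strictly valid just above an event at $\lambda^*>0$, and let $\tau$ be the next state. The point $\theta^*=\theta_\sigma(\lambda^*)$ also solves (5) for $\tau$; in case (b) this holds because the spline has a continuous derivative. By the one-at-a-time condition, one inequality of $\tau$ is tight at $\theta^*$ and the rest are strict. The tight one is $z_j\beta_j\ge0$ in case (a), the bound at the knot just reached in case (b), and one of $\pm c_j\le\lambda$ in case (c).

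Let $g(\lambda)$ be the slack of that inequality along $\theta_\tau(\lambda)$. It is affine, with $g(\lambda^*)=0$. The other inequalities stay strict near $\lambda^*$, but $\tau$ is not valid just above $\lambda^*$, so $g<0$ there. Hence $g>0$ below $\lambda^*$, and $\tau$ is strictly valid until the next event. By induction and continuity, every point produced is a minimizer.

The slack that ended $\sigma$ is negative for all $\lambda<\lambda^*$, so $\sigma$ never recurs. As in Osborne et al. (2000), there are finitely many states, so the algorithm reaches $\lambda=0$.

For the last assertion, suppose that $\tau$ is the first state whose system is singular. That system has a line of solutions through $\theta^*$ at $\lambda^*$. Only one inequality is tight at $\theta^*$, so a short segment of this line satisfies (6), contradicting uniqueness. The same argument applies to the initial state at large $\lambda$, where no inequality is tight. ∎

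## REFERENCES

Attouch, H., and Wets, R. J.-B. (1993), "Quantitative Stability of Variational Systems: II. A Framework for Nonlinear Conditioning," *SIAM Journal on Optimization*, 3, 359–381.

Bonnans, J. F., and Shapiro, A. (2000), *Perturbation Analysis of Optimization Problems*, New York: Springer.

Bousquet, O., and Elisseeff, A. (2002), "Stability and Generalization," *Journal of Machine Learning Research*, 2, 499–526.

Bringmann, B., Cremers, D., Krahmer, F., and Möller, M. (2018), "The Homotopy Method Revisited: Computing Solution Paths of ℓ₁-Regularized Problems," *Mathematics of Computation*, 87, 2343–2364.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004), "Least Angle Regression," *The Annals of Statistics*, 32, 407–499.

Hjort, N. L., and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," technical report, arXiv:1107.3806.

Katzenelson, J. (1965), "An Algorithm for Solving Nonlinear Resistor Networks," *Bell System Technical Journal*, 44, 1605–1620.

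Mairal, J., and Yu, B. (2012), "Complexity Analysis of the Lasso Regularization Path," in *Proceedings of the 29th International Conference on Machine Learning*, arXiv:1205.0079.

Murty, K. G. (1988), *Linear Complementarity, Linear and Nonlinear Programming*, Berlin: Heldermann.

Osborne, M., Presnell, B., and Turlach, B. (2000), "A New Approach to Variable Selection in Least Squares Problems," *IMA Journal of Numerical Analysis*, 20, 389–403.

Rosset, S., and Zhu, J. (2007), "Piecewise Linear Regularized Solution Paths," *The Annals of Statistics*, 35, 1012–1030.

Tibshirani, R. J. (2013), "The Lasso Problem and Uniqueness," *Electronic Journal of Statistics*, 7, 1456–1490.

Yuan, M., and Zou, H. (2009), "Efficient Global Approximation of Generalized Nonlinear ℓ₁-Regularized Solution Paths and Its Applications," *Journal of the American Statistical Association*, 104, 1562–1574.
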